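# Networked Combinatorial Bandits with Efficient Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked combinatorial bandit, a decision maker repeatedly selects a feasible set of arms, collects their rewards, and observes their neighbors in a relation graph. We ask how much of the value of this side observation is available to a policy that cannot enumerate the feasible sets. We answer the question up to an absolute constant, in terms of the independence number $\alpha$ of the graph. A policy that makes $O(K\log n)$ calls to a linear optimization oracle is within a factor $O(\sqrt\alpha)$ of the minimax regret, for every graph on $K$ arms, every family of $M$-element strategies, and every horizon $n\ge\max\{\alpha M,\ln 2K\}$. This factor cannot be improved. In the oracle model the lower bound is unconditional, and it survives superpolynomially many calls and superpolynomial horizons. For polynomial-time policies it holds unless NP = RP, although the offline problem is in P. Under a stronger standard assumption it holds even for paths in a directed acyclic graph.

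## I. Introduction

A multi-armed bandit problem models a decision maker who must learn the values of her options while being paid for them. Often an option is a combination of arms, such as a route or a slate of advertisements, and playing it also reveals the rewards of related arms. Tang and Zhou [1] described these relations by a graph $G$ and sought *distribution-free* regret bounds, which hold whatever the reward distributions are. They identified two difficulties: using the side information well, and coping with an exponentially large feasible set $F$. Their policy for combinatorial play with side observation keeps one index for each member of $F$, and their regret bound is of order $\sqrt{n|F|}$.

Later work replaced $|F|$ by polynomials in the strategy size and the independence number [4], [5], [6]. Such bounds describe the worst pair $(G,F)$ with the given parameters. On a particular network a policy may do much better, by choosing near-optimal strategies that observe a large part of the graph. We ask whether this can be done efficiently whenever the best strategy for known means can be found efficiently.

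We compare each policy with the minimax regret of the particular pair $(G,F)$, and prove three results.

- **Efficient play.** An elimination policy has regret $O(w\sqrt{\alpha n})$ for $n\ge\alpha M$, where $w$ is the Gaussian width of $F$. It needs only a linear optimization oracle and does not know $\alpha$. It is within $O(\sqrt\alpha)$ of the minimax regret, with no logarithmic loss (Theorem 1).
- **Oracle play.** Every policy with polynomially many oracle calls loses a factor $\Omega(\sqrt\alpha)$, even with unlimited computation. The loss persists over superpolynomial horizons (Theorem 2).
- **Polynomial-time play.** Under standard complexity assumptions, the same factor is lost by policies that receive a full description of $F$. This includes online shortest paths (Theorem 3).

The main obstacle is that the rewards can make any informative strategy suboptimal, and over a long horizon even an unrestricted policy would then have to abandon it. We construct a feasible set in which every attempt to make the informative strategies expensive also removes almost all competition among the other strategies. An unrestricted policy then has either cheap information or little left to learn.

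Section II gives the model and Section III the policy. Section IV builds the graph used for the lower bounds of Sections V and VI. Sections VII and VIII discuss earlier work and limitations. The longest proof is in the Appendix.

## II. Models and Problem Formulation

There are $K$ arms. The rewards $X_{i,t}\in[0,1]$ are independent across arms and time, and arm $i$ has a fixed distribution with mean $\mu_i$. The relation graph $G$ is undirected, and $N_i$ consists of $i$ and its neighbors. The feasible set $F$ contains at least two *strategies*, each a set of exactly $M$ arms. Playing $s\in F$ at time $t$ earns $\sum_{i\in s}X_{i,t}$ and reveals $X_{j,t}$ for all $j\in\bigcup_{i\in s}N_i$.

For a vector $v$, write $v(S)=\sum_{i\in S}v_i$, and let $v^+,v^-\ge0$ be its positive and negative parts. The gap of $s$ is $\Delta_s=\max_{s'\in F}\mu(s')-\mu(s)$. For a policy $\mathsf P$ that plays $s_1,\dots,s_n$, define

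$$\mathfrak R_n(\mathsf P)=\sup\ \mathbf E\sum_{t=1}^n\Delta_{s_t},\qquad \mathfrak R_n^*=\inf_{\mathsf P}\mathfrak R_n(\mathsf P).$$

The supremum is over reward distributions. The infimum is over all policies that know $G$, $F$ and $n$. The *ratio* of $\mathsf P$ on $(G,F,n)$ is $\mathfrak R_n(\mathsf P)/\mathfrak R_n^*$.

The *oracle* receives $v\in\mathbb Q^K$ and returns a maximizer of $v(s)$ over $F$, breaking ties lexicographically. Equivalently, it first adds to $v$ a tiny perturbation, not depending on $F$, under which all sets of arms have different weights. In the lower bounds we regard the perturbed vector as the query.

We study two kinds of restricted policies. Both may randomize, and both must always play members of $F$.

1. An *oracle policy* knows $G$, $M$ and $n$, and accesses $F$ only through the oracle.
2. A *polynomial-time policy* for a class of instances receives $n$ and a description of $(G,F)$ of length polynomial in $K$. It runs in time polynomial in $K$ and $n$. The class is *tractable* if the oracle can be computed from the description in polynomial time.

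The letter $C$ denotes absolute constants that may change from line to line, and $g$ is a standard Gaussian vector in $\mathbb R^K$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\alpha$ | independence number of $G$ |
| $w$ | Gaussian width $\mathbf E\max_{s\in F}g(s)$ |
| $D$ | largest size of $s\setminus s'$ for $s,s'\in F$ |
| $\Psi(v)$ | the seminorm $\max_{s,s'\in F}\,(v(s)-v(s'))$ |
| $F[U]$ | strategies contained in the arm set $U$ |

## III. Efficient Play with Side Observation

The policy keeps a set $U$ of surviving arms. For each $i\in U$ it keeps a *witness*, a good strategy containing $i$. A maximal independent set of $G[U]$ dominates $U$, so playing at most $\alpha$ witnesses reveals every surviving arm.

As in MOSS [9], the elimination threshold is inflated only in the early phases. Put

$$m_h=4^h,\qquad \tau_h(\beta)=\frac{\hat w}{\sqrt{m_h}}\max\Big\{1,\Big(\frac{n}{\beta m_h}\Big)^{1/4}\Big\},$$

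where $\hat w$ estimates $w$ and $\beta$ is a guess for $\alpha$.

**Algorithm 1. Elimination with witnesses**

1. Compute $\hat w\ge0$ that lies in $[w/2,2w]$ with probability at least $1-1/n$.
2. Let $U_0$ be the set of arms that belong to some strategy. Choose any witness for each of them, and a maximal independent set $I_0$ of $G[U_0]$.
3. For $h=0,1,\dots$, until time runs out:
   - Play the witness of each $i\in I_h$ for $m_h$ rounds.
   - For $i\in U_h$, let $\overline X_i$ be the average of its first $m_h$ observations in this phase.
   - Let the new witness of $i$ maximize $\overline X(s)$ over $s\in F[U_h]$ with $i\in s$. Let $d_i$ be its shortfall from $\max_{s\in F[U_h]}\overline X(s)$.
   - For $\beta=1,2,4,\dots$, form $U=\{i\in U_h:d_i\le\tau_h(\beta)\}$ and a maximal independent set $I$ of $G[U]$. At the first $\beta$ with $|I|\le\beta$, set $(\beta_h,U_{h+1},I_{h+1})=(\beta,U,I)$.

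Each constrained maximization takes one oracle call, with large weights forcing or forbidding arms. If an arm survives, so do all arms of its witness. Hence witnesses always exist.

**Theorem 1.** *Algorithm 1 makes $O(K\log 2n)$ oracle calls and otherwise runs in polynomial time. For all $G$, $F$ and $n$, its regret is at most*

$$C\big(w\sqrt{\alpha n}+\alpha D\big).$$

*If $n\ge\max\{\alpha M,\ln 2K\}$, its ratio is at most $C\sqrt\alpha$.*

*Proof.* **1. Estimation error.** Considering two strategies that attain $D$ gives $w\ge\sqrt{D/\pi}$. The function $\Psi$ is $\sqrt{2D}$-Lipschitz and $\mathbf E\Psi(g)=2w$. Gaussian concentration [20] therefore gives

$$\mathbf E\Psi(g)^4\le Cw^4.\tag{1}$$

A sample of $\Psi(g)$ costs two oracle calls. By (1), a median of means with $O(\log 2n)$ samples implements line 1. Its failure adds at most $D$ to the expected regret, so assume it succeeds.

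Let $E_h$ be the maximum of $(\overline X-\mu)(s)-(\overline X-\mu)(s')$ over $s,s'\in F[U_h]$ in phase $h$. A centered variable in $[-1,1]$ is dominated in convex order by a random sign, and a random sign by $\sqrt{\pi/2}$ times a standard Gaussian. Given the past, the observations used in the phase are independent. Replacing them one at a time in the convex function $\Psi^4$ gives

$$\mathbf E E_h^4\le\Big(\frac{\pi}{2m_h}\Big)^2\mathbf E\Psi(g)^4\le\frac{Cw^4}{m_h^2}.\tag{2}$$

**2. Regret of the policy.** For the analysis, let the phases continue beyond time $n$. Put

$$o_h=\max_{s\in F[U_h]}\mu(s),\qquad \psi_\beta(m)=\min\{n^{1/4}\beta^{3/4}m^{1/4},\ nm^{-1/2}\}.$$

The empirically best strategy always survives phase $h$, and its mean is at least $o_h-E_h$. The best strategy of $F[U_h]$ survives if $E_h\le\tau_h(\beta_h)$. Since $\beta_h\le2\alpha$,

$$n\,\mathbf E(o_h-o_{h+1})\le n\,\mathbf E\big[E_h\mathbf 1\{E_h>\tau_h(2\alpha)\}\big]\le\frac{n\,\mathbf EE_h^4}{\tau_h(2\alpha)^3}\le Cw\,\psi_\alpha(m_h).$$

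Phase $h+1$ has at most $\min\{n,4\beta_hm_h\}$ rounds within the horizon. Each strategy played in it has gap at most $(o_0-o_h)+\tau_h(\beta_h)+E_h$. Directly from the definitions and from (2),

$$\min\{n,\beta m_h\}\,\tau_h(\beta)=\hat w\,\psi_\beta(m_h),\qquad \min\{n,\alpha m_h\}\,\mathbf EE_h\le Cw\,\psi_\alpha(m_h).$$

Phase 0 costs at most $\alpha D$. The regret is thus at most $\alpha D+Cw\sum_h\psi_\alpha(4^h)$. The terms of this sum decay geometrically on both sides of $4^h=n/\alpha$, so it is at most $C\sqrt{\alpha n}$.

**3. Minimax regret.** We show that $\mathfrak R_n^*\ge w\sqrt n/C$ for $n\ge\ln2K$, even with full information.

Draw $\xi\sim N(0,\sigma^2I)$ with $\sigma^2=\delta/n$, where $\delta\le1/3$ is a small absolute constant. Let $X_{i,t}=(1+\sin Y_{i,t})/2$, where the $Y_{i,t}\sim N(\xi_i,1)$ are independent given $\xi$. Then $\mu_i=\frac12+\frac{\sin\xi_i}{2\sqrt e}$. Reveal all the $Y_{i,t}$ to the policy in advance.

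The posterior mean of $\xi$ has i.i.d. centered Gaussian coordinates of variance $\sigma^2\delta/(1+\delta)\le\sigma^2/4$. So $\mathbf E\,\xi(s_t)\le\sigma w/2$, whereas $\mathbf E\max_s\xi(s)=\sigma w$.

The remainder $r_i=\sin\xi_i-\xi_i$ is odd in $\xi_i$ and satisfies $|r_i|\le|\xi_i|^3/6$. Condition on the $|\xi_i|$ and apply the contraction principle [20] to the signs. Cauchy–Schwarz and (1) then give

$$\mathbf E\Psi(r)\le\tfrac16\mathbf E\big[\|\xi\|_\infty^2\Psi(\xi)\big]\le C\sigma^3w\ln2K\le\sigma w/4$$

for small $\delta$. Every round therefore has expected gap at least $\sigma w/(8\sqrt e)$, as required.

Finally, $n\ge\alpha M$ implies $\alpha D\le\sqrt{\alpha Dn}\le w\sqrt{\pi\alpha n}$. This gives the ratio. ∎

## IV. Narrow Play with Side Observation

All our lower bounds use one type of graph. Fix $\alpha\ge9$, put $\rho=\alpha-1$, and let $J,b,q$ be positive integers.

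- The *payload arms* are the tuples $(j,c,l,y)\in[\rho]\times[J]\times[b]\times[q]$. Arms with the same $j$ form a clique. We call $c$ the *color* of the arm.
- The *probe arms* form one further clique. They contain subsets $V_1,\dots,V_J$, called *blocks*, and at least one probe arm is in no block.
- Every arm of $V_c$ is adjacent to every payload arm of color $c$. There are no other edges.

Both the independence number and the clique cover number equal $\alpha$.

For $j\in[\rho]$ and $x\in[q]^b$, the *payload* $(j,x)$ consists of the $Jb$ arms $(j,c,l,x_l)$. Let $\mathrm{ov}(x,x')$ be the number of positions at which $x$ and $x'$ agree. Each strategy will consist of a payload and $W\ge1$ probe arms, so $M=Jb+W$. It reveals its own payload clique, all probe arms, and all payload arms of the colors whose blocks it meets.

A strategy is *narrow* if it meets at most $J/\rho$ blocks. A policy is *narrow* on an instance if, when all rewards are fair coins, it plays only narrow strategies with probability at least $3/4$.

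**Lemma 1.** *Let $\kappa>0$ and $Jn/\rho\ge\max\{1,\kappa\}$. Suppose that for each $j$ there is a distribution on payloads $(j,x)$ occurring in $F$ such that two independent samples satisfy $\mathbf E e^{\kappa\,\mathrm{ov}(x,x')}\le5/4$. Then every narrow policy has regret at least $b\sqrt{\kappa\rho Jn}/40$.*

*Proof.* Let $\mathbf P_0$ denote fair coin rewards, and let $n_j$ count the rounds whose payload lies in clique $j$. Choose $j$ with $\mathbf E_0n_j\le n/\rho$. Let $\mathcal E$ be the event that all plays are narrow and $n_j\le4n/\rho$. Markov's inequality gives $\mathbf P_0(\mathcal E)\ge1/2$.

Put $m=\lceil5Jn/\rho\rceil\le6Jn/\rho$ and $\eta=\frac12\sqrt{\kappa/m}\le\frac12$. Under $\mathbf P_x$, the arms of payload $(j,x)$ are Bernoulli with mean $\frac12+\eta$, and all other arms are fair.

For each $(l,y)$, the $J$ arms $(j,c,l,y)$ have the same distribution. We may therefore read their observations from one i.i.d. stack. On $\mathcal E$, at most $Jn_j+nJ/\rho\le m$ entries of each stack are read. So $\mathcal E$ is determined by the first $m$ entries of these stacks, together with randomness whose law is the same under $\mathbf P_0$ and every $\mathbf P_x$.

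On these entries, the likelihood ratio of the mixture of the $\mathbf P_x$ to $\mathbf P_0$ has second moment

$$\mathbf E(1+4\eta^2)^{m\,\mathrm{ov}(x,x')}\le\mathbf Ee^{\kappa\,\mathrm{ov}(x,x')}\le5/4.$$

The total variation distance is thus at most $1/4$, and $\mathbf P_x(\mathcal E)\ge1/4$ for some $x$. On $\mathcal E$, at least $n/2$ rounds use another clique, each with gap $\eta Jb$. The regret is at least $n\eta Jb/8\ge b\sqrt{\kappa\rho Jn}/40$. ∎

We next show how to hide a strategy that meets many blocks. Take the blocks to be disjoint, and call their arms *switches*. Give each switch $i$ a twin $i'$ that lies in no block, and let $W$ be the number of switches. A strategy selects a set $S$ of switches and takes the twins of all the others. For a weight vector $v$, put $\theta_i=v_i-v_{i'}$. The probe arms of the strategy then have weight $\theta(S)$ plus a constant.

Let $p\ge J$ be prime, and split each $V_c$ into *cells* $V_{c,a}$, $a\in\mathbb F_p$. A *key* $T\in\mathbb F_p^J$ names one cell in each block. Define

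$$\omega_c(a)=\theta^+(V_{c,a})/\theta^+(V_c),$$

with $0/0=0$. Given a positive integer $k$, call $T$ *heavy for $\theta$* if $\sum_c\omega_c(T_c)>k$.

**Lemma 2.** *Fix $\theta$.*

*(a) If $T$ is not heavy, every $O\subseteq[J]$ has a subset $A$ with $|A|\le k$ and*
$$\sum_{c\in O}\theta^+(V_{c,T_c})\le\sum_{c\in A}\theta^+(V_c).$$

*(b) A uniformly random key is heavy with probability at most $e^{2-k}$.*

*(c) Suppose $d\ge1$ and $k^3\ge16dJ^2$. Among the keys $(f(1),\dots,f(J))$, with $f$ a polynomial of degree less than $d$, at most $J^2$ are heavy. They can be listed in time polynomial in $p$ and the length of $\theta$.*

*Proof.* (a) The coefficients $\omega_c(T_c)$ lie in $[0,1]$ and sum to at most $k$. Let $A$ index the $\min\{k,|O|\}$ largest values of $\theta^+(V_c)$ in $O$.

(b) The variables $\omega_c(T_c)$ are independent, with means at most $1/p$. Hence $\mathbf E\exp\sum_c\omega_c(T_c)\le(1+(e-1)/p)^J\le e^2$. Apply Markov's inequality.

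(c) There are $P\le2J^2/k$ points $(c,a)$ with $\omega_c(a)\ge k/(2J)$. A heavy key passes through at least $t=\lceil k/2\rceil$ of them, and $t^2\ge2dP$.

Given $P$ distinct points of $\mathbb F_p^2$ and $t>\sqrt{dP}$, the Guruswami–Sudan algorithm [17] lists all polynomials of degree at most $d$ through at least $t$ of the points, in time polynomial in $P$ and $p$. We keep the heavy keys in its output.

Suppose there are $r\ge1$ heavy keys, and mark $t$ of the points on each. Two keys share fewer than $d$ points, so Cauchy–Schwarz gives $(rt)^2\le P(rt+r^2d)$. Thus $r\le2P/t\le8J^2/k^2\le J^2$. ∎

## V. Oracle Play with Side Observation

We now build a feasible set whose hidden strategies remain useful over long horizons. For an integer $k$, set

$$L=\rho^2k,\qquad J=16\rho^4k,\qquad J\le p\le e^k.$$

Each cell contains $J$ switches, so $W=J^2p$. Take $b=q=W^2$. Then $K=\rho Jb^2+2W$, and

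$$\ln 2K\le\alpha M\le K\le p^{14}.$$

A *word* is a triple $z=(j,x,\sigma)$. Here $(j,x)$ is a payload, and $\sigma$ gives each block a status: *on*, *free* or *off*. Under the distribution $\nu$, the payload is uniform. Independently, each block is on with probability $1/(16\rho)$, free with the same probability, and off otherwise. Let $\mathcal Z$ be a list of $2^L$ independent samples from $\nu$, called *codewords*.

For a set $\mathcal T$ of keys, define $F(\mathcal Z,\mathcal T)$ as follows. A strategy takes the payload of some codeword. Its switch set $S$ contains every on block of that codeword and is arbitrary on the free blocks. On the off blocks it obeys at least one of two rules.

- *Public:* $S$ meets at most $k$ off blocks.
- *Keyed:* for some $T\in\mathcal T$, we have $S\cap V_c\subseteq V_{c,T_c}$ for every off block $V_c$.

To make a block expensive to probe, the rewards must penalize a whole cell. Changing the block from on to free then increases the value of a word substantially. If many blocks are penalized, this leaves few codewords close to the optimum. The Appendix uses this idea to prove part (c) of the next lemma.

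**Lemma 3.** *With probability at least $1/2$, the list $\mathcal Z$ is good, meaning that the following hold for $F(\mathcal Z,\mathcal T)$, for all $\mathcal T$ and all $n$ with $\alpha M\le n\le e^k$.*

*(a) Every public strategy is narrow.*

*(b) Every narrow policy has regret at least $\sqrt{\rho LMn}/80$.*

*(c) If $\mathcal T\neq\emptyset$ and no $\theta$ has more than $J^2$ heavy keys in $\mathcal T$, then $\mathfrak R_n^*\le C\sqrt{LMn}$.*

In the next two theorems, $\gamma>0$ is a sufficiently small absolute constant.

**Theorem 2.** *Let $\alpha\ge9$ and $k\ge\max\{\alpha,20\}$. There are a graph on $K\le k^{90}$ arms with independence number $\alpha$, and a strategy size $M\le K/\alpha$, with the following property. For every $n$ with $\alpha M\le n\le e^{k/2}$, every oracle policy that makes at most $e^{k/2}$ calls has ratio greater than $\gamma\sqrt\alpha$ on some $F$.*

*Proof.* Choose a prime $p\in[J,2J]$. Then $p\le32k^5\le e^k$ and $K\le k^{90}$. Fix a good $\mathcal Z$.

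Make the policy query the indicator vector of each strategy just before playing it. Every played strategy is then an oracle answer, and there are at most $2e^{k/2}$ calls.

Draw a uniform key $T$. Run the policy on $F(\mathcal Z,\emptyset)$ and on $F(\mathcal Z,\{T\})$, with the same internal randomness and the same fair coin rewards. The queries of the first run are independent of $T$. By Lemma 2(b), $T$ is heavy for one of them with probability at most $2e^{2-k/2}\le1/4$.

Suppose it is heavy for none. Apply Lemma 2(a) with $O$ the off blocks of a codeword. For each query, every keyed strategy has weight at most that of some public strategy. Since maximizers are unique, the two oracles give the same answer. By induction the two runs coincide, and so all plays are public.

Hence the policy is narrow on $F(\mathcal Z,\{T\})$ for some fixed $T$. By Lemma 3(b) and (c), its ratio there is at least $\sqrt\rho/C$. ∎

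Taking $k=\alpha$ large shows that the ratio can also be polynomial in the number of arms.

## VI. Polynomial-Time Play with Side Observation

In their side reward scenario, Tang and Zhou [1] assume that one can find the strategy whose neighborhood has the largest total weight. Side observation appears to need no such assumption. We show that any policy that improves substantially on Theorem 1 must nevertheless approximate a coverage problem of this kind.

**Theorem 3.** *Fix $\alpha\ge9$. In each case below there is a tractable class of instances with independence number $\alpha$ on which no polynomial-time policy always has ratio at most $\gamma\sqrt\alpha$.*

*(a) The horizon is $n=\alpha M$, and NP $\neq$ RP.*

*(b) The horizon is $n=\alpha M$, and NP has no randomized quasi-polynomial-time algorithms. Here the arms are the edges of a directed acyclic multigraph and $F$ is the set of all its source–sink paths.*

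*(c) The horizon is $n=K^a$ for an arbitrary fixed integer $a\ge1$, and 3-SAT with $\ell$ variables has no randomized algorithm running in time $2^{O(\sqrt\ell)}$.*

The assumption in (c) is weaker than the randomized exponential time hypothesis.

*Proof.* **1. From regret to coverage.** Consider any $R$ probe arms with blocks $V_1,\dots,V_J$, and any family $\mathcal S$ of $W$-element probe sets. Put $b=4\rho R^2$ and $q=5b^2$. Let $F$ consist of all unions of a payload and a member of $\mathcal S$. The horizon satisfies $J\le n=\alpha M\le4\rho Jb$.

Suppose some member of $\mathcal S$ meets every block. A policy that always uses it sees every reward, and loses at most $W$ per round on the probe arms. Let this policy choose the empirically best payload.

After $t$ rounds, the estimate of each of the $\rho q^b$ payloads is sub-Gaussian with variance proxy $Jb/(4t)$. The expected largest error is therefore at most $Cb\sqrt{J\ln b/t}$. Since $nR^2\le Jb^2$,

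$$\mathfrak R_n^*\le nW+Jb+Cb\sqrt{Jn\ln b}\le Cb\sqrt{Jn\ln b}.$$

For independent uniform $x,x'$ and $\kappa=\ln b$, we have $\mathbf Ee^{\kappa\,\mathrm{ov}(x,x')}\le(1+b/q)^b\le e^{1/5}<5/4$. By Lemma 1, a narrow policy has regret at least $b\sqrt{\rho Jn\ln b}/40$.

A policy with ratio at most $\gamma\sqrt\alpha$ is thus not narrow. Simulating it on fair coins finds, with probability at least $1/4$, a member of $\mathcal S$ that meets more than $J/\rho$ blocks.

**2. Proof of (a).** Let $\varphi$ be a 3-CNF formula with $d$ variables. Put $k=16d\rho^2$ and $J=\rho k$, so that $k^3=16dJ^2$. Use switches and twins, with singleton cells and a prime $p\in[J,2J]$.

Regard each satisfying assignment as the coefficient vector of a polynomial of degree less than $d$, and hence as a key. Allow all switch sets that meet at most $k$ blocks. For each of these keys $T$, also allow the set $\bigcup_cV_{c,T_c}$.

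This class is tractable. The best payload is found by optimizing each position separately in each clique. The best set meeting at most $k$ blocks is found by sorting the values $\theta^+(V_c)$. By Lemma 2(a), only heavy keys can beat it. Lemma 2(c) lists these, and we test each against $\varphi$.

If $\varphi$ is unsatisfiable, every strategy is narrow. If it is satisfiable, Step 1 finds a strategy that is not narrow with probability at least $1/4$. Thus 3-SAT is in RP.

**3. Proof of (b).** The group Steiner problem asks for a cheapest tree that meets each of $J$ given vertex sets in an undirected graph. Halperin and Krauthgamer [18] proved that, for every fixed $\varepsilon>0$, an efficient $\log^{2-\varepsilon}J$ approximation would give NP randomized quasi-polynomial-time algorithms.

By rounding costs and subdividing edges, we may assume unit costs at the loss of a constant factor. By trying all possibilities, we may assume that a vertex of an optimal tree and its number $B\ge1$ of edges are known.

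Represent the walks of length $2B$ from that vertex, with pauses allowed, as paths in a layered acyclic graph. Join its last layer to one final node. The edges of this graph are the probe arms, and $V_c$ consists of the edges that enter a copy of a vertex of group $c$. A tour of the optimal tree meets every block.

Payloads are also paths. Take $\rho$ parallel branches, each a series of $b$ stages, where each stage consists of $q$ parallel paths of $J$ edges. Concatenating the two graphs realizes the feasible set of Step 1 as a set of source–sink paths. Its oracle is computed by dynamic programming.

Repeating Step 1 finds, with high probability, a walk that meets more than a fraction $1/\rho$ of the groups. Delete those groups and continue. After $O(\rho\log 2J)$ walks, their union is connected and meets all groups. For fixed $\alpha$ this is an $O(\log 2J)$ approximation, contradicting [18].

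**4. Proof of (c).** Let $\varphi$ have $\ell$ variables, with $\ell$ large. Use the construction of Section V, with

$$d=\Big\lfloor\frac{k^3}{16J^2}\Big\rfloor=\Big\lfloor\frac{k}{4096\rho^8}\Big\rfloor,\qquad e^{k/(28a)}\le p\le e^{k/(14a)}.$$

For a suitable $k=\Theta(\sqrt\ell)$, with constants depending on $\alpha$ and $a$, we have $p\ge J$ and $p^d\ge2^\ell$. Write each assignment in base $p$ to obtain a polynomial of degree less than $d$. Let $\mathcal T_\varphi$ be the keys of the satisfying assignments.

Now $K=2^{\Theta(\sqrt\ell)}$, the list length $2^L$ is polynomial in $K$, and $\alpha M\le K^a\le e^k$. The pair $(\mathcal Z,\varphi)$ is therefore a description of $F(\mathcal Z,\mathcal T_\varphi)$ of polynomial length. To compute the oracle, list the heavy keys of $\mathcal T_\varphi$ by Lemma 2(c). For each codeword, compare its best public strategy with its best strategy for each listed key. Lemma 2(a) shows that this suffices.

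To decide $\varphi$, draw $\mathcal Z$, and reject if some public strategy is not narrow. This is checked by counting statuses. Otherwise simulate the policy on fair coins, and accept if it plays a strategy that is not narrow.

An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable and $\mathcal Z$ is good, Lemmas 2(c) and 3 show that a policy with ratio at most $\gamma\sqrt\alpha$ is not narrow. We then accept with overall probability at least $1/8$, in time $2^{O(\sqrt\ell)}$. ∎

## VII. Related Works

Side observation was introduced by Mannor and Shamir [2] and studied for stochastic rewards by Caron et al. [3]. For combinatorial play, Kocák et al. [4] gave an oracle-based policy with regret $\widetilde O(M^{3/2}\sqrt{\alpha n})$, valid also for adversarial rewards.

Wen [5] obtained the rate $\widetilde\Theta(M\sqrt n+\sqrt{\alpha Mn})$ when all $M$-element sets are feasible. For general $F$ and stochastic rewards, the same paper obtains $\widetilde O(M\sqrt{\alpha n})$ by eliminating strategies; see also [6]. Since $w\le\sqrt{2M\ln|F|}$, Theorem 1 refines the latter bound for independent arms. Wen also showed that one particular sampling scheme wastes side observation. Our lower bounds apply to all efficient policies.

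Algorithm 1 combines known ideas. Elimination on feedback graphs appears in [7], [8], and oracle-based elimination for semi-bandits in [12]. The inflated threshold follows the idea of [9]. Gaussian width enters regret bounds in [11] and identification lower bounds in [13]. Without a relation graph, efficient policies with nearly optimal worst-case regret are known [10].

Hazan and Koren [15] proved oracle lower bounds for adversarial online learning. The closest hardness result is that of Brukhim et al. [14], who hide an informative action behind a satisfying assignment in a specially designed class of reward functions. We use that idea, but our rewards are additive and their means are unrestricted. We must therefore hide the strategy from every linear objective while keeping it useful for every mean vector.

Hiding a random set from an oracle is a standard method; see, for example, [16]. Lemma 1 uses the classical second moment method for mixtures. The connection between covering walks and group Steiner trees is used by Chekuri and Pál [19].

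## VIII. Conclusion

For combinatorial play with side observation, the worst-case ratio between efficiently attainable regret and minimax regret is $\Theta(\sqrt\alpha)$. Thus the enumeration of strategies in [1] cannot in general be replaced by linear optimization while keeping the full value of the graph.

The results have several limits. The upper bound assumes strategies of equal size and a known horizon, and its ratio guarantee needs $n\ge\max\{\alpha M,\ln2K\}$. The lower bounds concern the worst instances with a given $\alpha$, and their polynomial sizes are large. For paths, we prove hardness only at the horizon $\alpha M$. It remains open whether paths retain the gap over long horizons, and whether an oracle for side rewards always removes it.

## References

[1] S. Tang and Y. Zhou, "Networked stochastic multi-armed bandits with combinatorial strategies," arXiv:1503.06169, 2015.

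[2] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," NeurIPS, 2011.

[3] S. Caron, B. Kveton, M. Lelarge, and S. Bhagat, "Leveraging side observations in stochastic bandits," UAI, 2012.

[4] T. Kocák, G. Neu, M. Valko, and R. Munos, "Efficient learning by implicit exploration in bandit problems with side observations," NeurIPS, 2014.

[5] Y. Wen, "Adversarial combinatorial semi-bandits with graph feedback," ICML, 2025.

[6] Y. Wen, Y. Han, and Z. Zhou, "Optimal arm elimination algorithms for combinatorial bandits," arXiv:2510.23992, 2025.

[7] A. Cohen, T. Hazan, and T. Koren, "Online learning with feedback graphs without the graphs," ICML, 2016.

[8] T. Lykouris, É. Tardos, and D. Wali, "Feedback graph regret bounds for Thompson sampling and UCB," ALT, 2020.

[9] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

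[10] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," AISTATS, 2015.

[11] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits," AISTATS, 2021.

[12] J. Kim, M. Vojnović, and M. Oh, "Oracle-efficient combinatorial semi-bandits," arXiv:2510.21431, 2025.

[13] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

[14] N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire, "On the hardness of bandit learning," COLT, 2025.

[15] E. Hazan and T. Koren, "The computational power of optimization in online learning," STOC, 2016.

[16] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni, "Approximating submodular functions everywhere," SODA, 2009.

[17] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," IEEE Trans. Inf. Theory, vol. 45, 1999.

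[18] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," STOC, 2003.

[19] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," FOCS, 2005.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] N. Sauer, "On the density of families of sets," J. Combin. Theory Ser. A, vol. 13, 1972.

## IX. Appendix

### A. Proof of Lemma 3

If $X$ is binomial with mean $\lambda$, Markov's inequality applied to $e^{\pm X}$ gives

$$\mathbf P(X\ge2\lambda+u)\le e^{-u},\qquad \mathbf P(X\le\lambda/2-u)\le e^{-u}.\tag{3}$$

**1. Properties of the random list.** Consider the functions on words of the form

$$f(j,x,\sigma)=\sum_{l=1}^b a_{j,l,x_l}+\sum_{c=1}^J a'_{c,\sigma_c}.$$

Call $\{f\ge t\}$ a *threshold set*. Because there are finitely many words, $\{f>t\}$ is also a threshold set.

These functions form a vector space of dimension at most $\rho bq+3J\le K$ that contains the constants. So the threshold sets have VC dimension at most $K$. There are at most $2^K$ words, and Sauer's lemma [21] bounds the number of threshold sets by $(2^K+1)^K\le e^{K^2}$.

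For a set $E$ of words, put $\lambda(E)=2^L\nu(E)$, and let $\#E$ be the number of codewords in $E$. Put $Q=2K^2$. We require four properties.

- (P1) Every codeword has at most $J/(2\rho)$ blocks that are not off.
- (P2) Every clique $j$ is used by at least $2^L/(4\rho)$ codewords.
- (P3) Any two entries of the list have $\mathrm{ov}(x,x')\le3L$.
- (P4) Every threshold set satisfies $\lambda(E)/2-Q\le\#E\le2\lambda(E)+Q$.

The binomial means in (P1)–(P3) are $2\rho L$, $2^L/\rho$ and $1$. By (3) and union bounds, the total failure probability is at most

$$2^Le^{-4\rho L}+\rho e^{-2^L/(4\rho)}+4^Le^{-2L}+2e^{-K^2}<\tfrac12.$$

Assume (P1)–(P4). By (P3) the payloads are distinct, so each strategy belongs to exactly one codeword.

**2. Parts (a) and (b).** By (P1), a public strategy meets at most $J/(2\rho)+k\le J/\rho$ blocks. This proves (a).

For (b), take the uniform distribution on the codewords in clique $j$, and let $\kappa=L/(2b)$. By (P2) and (P3),

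$$\mathbf Ee^{\kappa\,\mathrm{ov}(x,x')}\le4\rho\,2^{-L}e^{L/2}+e^{3L^2/(2b)}\le5/4,$$

since $L\ge\rho^2\ge64$ and $b\ge100L^2$. Lemma 1 and $M\le2Jb$ give (b).

**3. Either probing is cheap or few codewords compete.** Assume the hypothesis of (c). Call a strategy *wide* if it misses at most $J/\rho$ blocks.

*Claim.* For every $\mu$ and every $\epsilon>0$, either some wide strategy has gap at most $2\epsilon$, or at most $e^{C\rho k}$ codewords have a strategy of gap at most $\epsilon$.

Let $\theta$ be the switch weights obtained from $\mu$, and drop the constant total mean of the twins from all values. Let $t$ be the optimal value. For $u\in\mathbb R^J$ define

$$f_u(z)=\mu(j,x)+\sum_{c\text{ on}}\theta(V_c)+\sum_{c\text{ free}}\theta^+(V_c)+\sum_{c\text{ off}}u_c,$$

where $\mu(j,x)$ is the mean reward of the payload. This is a function of the form considered in Step 1.

Let $\mathcal B$ consist of the following vectors:

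- for each $A\subseteq[J]$ with $|A|\le k$, the vector $u^A_c=\theta^+(V_c)\mathbf 1\{c\in A\}$;
- for each heavy $T\in\mathcal T$, the vector $u^T_c=\theta^+(V_{c,T_c})$.

By Lemma 2(a), the best value of a strategy of the codeword $z$ is exactly $\max_{u\in\mathcal B}f_u(z)$. Also $|\mathcal B|\le(eJ/k)^k+J^2$. Call block $c$ *penalized* if $\theta^-(V_c)>\epsilon$. There are three cases.

*Case 1: at least $J/\rho$ blocks are penalized.* Fix $u\in\mathcal B$. No codeword has $f_u>t$, so (P4) gives $\lambda(f_u>t)\le2Q$.

Changing a penalized block $c$ from on to free is an injection that preserves the probability of a word. It raises $f_u$ by $\theta^-(V_c)>\epsilon$. Hence

$$\lambda(f_u\ge t-\epsilon,\ c\text{ on})\le2Q.$$

The probability that no penalized block is on is at most $e^{-J/(16\rho^2)}=e^{-L}$. Therefore $\lambda(f_u\ge t-\epsilon)\le1+2JQ$. By (P4), at most $7JQ$ codewords satisfy $f_u\ge t-\epsilon$.

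*Case 2: fewer than $J/\rho$ blocks are penalized, and some keyed strategy has gap at most $\epsilon$.* Let $T$ be its key. In each block that is not penalized, the cell $V_{c,T_c}$ has $J$ switches, so one of them has weight at least $-\epsilon/J$. Add such a switch to each of these blocks that the strategy misses. The result is keyed and wide, and its gap is at most $2\epsilon$.

*Case 3: no keyed strategy has gap at most $\epsilon$.* Since $\mathcal T\ne\emptyset$, a strategy that meets no off block is keyed. So no codeword has $f_0\ge t-\epsilon$, and (P4) gives $\lambda(f_0\ge t-\epsilon)\le2Q$.

Let $z^A$ be $z$ with all blocks of $A$ made free. Then $f_{u^A}(z)\le f_0(z^A)$. If $z\sim\nu$, then $z^A$ has the law $\nu$ conditioned on the blocks of $A$ being free, an event of probability at least $(16\rho)^{-k}$. Hence

$$\lambda(f_{u^A}\ge t-\epsilon)\le2Q(16\rho)^k.$$

By (P4), at most $5Q(16\rho)^k$ codewords lie in this set. Every strategy of gap at most $\epsilon$ is public, so its codeword lies in one of these sets.

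In Cases 1 and 3, the number of competing codewords is at most $7JQ(16\rho)^k|\mathcal B|$. Since $J/k=16\rho^4$ and $J\le K\le e^{14k}$, this is at most $e^{C\rho k}$. The claim follows.

**4. An unrestricted policy.** Put $\epsilon_h=M2^{-h}$ and $m_h=\lceil C_1\rho kM/\epsilon_h^2\rceil$, with $C_1$ a large absolute constant. Start from $\mathcal A_{-2}=\mathcal A_{-1}=\mathcal A_0=F$. In phase $h\ge0$, do the following.

1. For each payload clique used by $\mathcal A_h$, play one member of $\mathcal A_h$ in that clique $m_h$ times.
2. If $\mathcal A_{h-2}$ contains a wide strategy, play it $\rho m_h$ times.
3. Estimate the means from this phase alone. Let $\mathcal A_{h+1}$ be the members of $\mathcal A_h$ whose estimated value is within $3\epsilon_h/8$ of the largest estimate in $\mathcal A_h$.

We maintain the invariant

$$\{s:\Delta_s\le\epsilon_h/2\}\subseteq\mathcal A_h\subseteq\{s:\Delta_s\le\epsilon_h\}.\tag{4}$$

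It holds for $h\le0$. It passes to $h+1$ if every member of $\mathcal A_h$ is estimated to within $\epsilon_h/16$.

Suppose (4) holds up to $h$. The number $O_i$ of observations of arm $i$ in the phase is fixed at its start. By Hoeffding's inequality, the error for a payload exceeds $y$ with probability at most $2\exp(-2y^2/\sum_i O_i^{-1})$, where the sum is over its arms. Each arm of a payload occurring in $\mathcal A_h$ has $O_i\ge m_h$.

- If a wide strategy is played, all but a fraction $1/\rho$ of these arms have $O_i\ge\rho m_h$. So $\sum_iO_i^{-1}\le2M/(\rho m_h)$. There are at most $2^{\rho^2k}$ payloads.
- Otherwise, (4) at $h-2$ shows that no wide strategy has gap at most $2\epsilon_h$. By the claim, $\mathcal A_h$ uses at most $e^{C\rho k}$ payloads. Each has $\sum_iO_i^{-1}\le M/m_h$.

In both cases, all payload errors are at most $C\sqrt{\rho kM/m_h}$, except with probability $e^{-2k}/2$.

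The probe arms are observed in every round. Except with probability $e^{-2k}/2$, all their errors are at most $C\sqrt{k/m_h}$. A strategy contains $W\le\sqrt M$ of them. For large $C_1$, the phase therefore reaches the required accuracy except with probability $e^{-2k}\le n^{-2}$. There are at most $n$ phases, so failures add at most $M$ to the expected regret.

When (4) holds, phase $h$ has at most $2\rho m_h$ rounds, each with gap at most $4\epsilon_h$. Its regret is at most $8\rho\epsilon_h+8C_1LM/\epsilon_h$. Put $\epsilon_*=\sqrt{LM/n}$. The phases with $\epsilon_h>\epsilon_*$ cost at most $C(\rho M+LM/\epsilon_*)$ in total, and all later rounds cost at most $4n\epsilon_*$.

Finally, $\rho M\le\sqrt{LMn}$, because $L\ge\rho$ and $n\ge\rho M$. Hence $\mathfrak R_n^*\le C\sqrt{LMn}$, which proves (c). ∎
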